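# Power Spectra Separation with Unknown Sensor Phases: A Sharp Generic Threshold at $N^2-N$ Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—When every emitter occupies one frequency by itself, structured matrix factorization separates $N$ power spectra with $N$ unsynchronized sensors, and $N^2$ with synchronized ones. We show that almost all of this gap can be closed. Our model has flat channels and exact cross-spectra. The sensors share $c\ge 2$ clocks, each adding an arbitrary unknown phase at every frequency. We prove that up to $N^2-c$ generic spectra are identifiable if enough frequencies contain all the sources, and that this fails for any larger number. With one clock per sensor, the threshold is therefore $N^2-N$. We also approach it by semidefinite programming. For Gaussian channels and large $N$, between $N$ and $N^2-N\log^8N$ spectra on at most $N^{10}$ frequencies are recovered with probability tending to one. This second result assumes that two-source frequencies connect all the sources, and that any frequency with more sources spreads its power over a constant fraction of them.**

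***Index Terms*—Spectra separation, synchronization, identifiability, Khatri-Rao product, self-calibration, semidefinite programming.**

## I. Introduction

A network of receivers that monitors a shared band observes mixtures of many emitters. Recovering the power spectrum of each emitter tells the network who occupies which frequencies. The number of emitters that can be resolved depends on how closely the receivers cooperate, and a common phase reference is difficult to provide.

Fu, Sidiropoulos and Ma [1] studied this problem when each source is alone at some frequency. Their first formulation uses auto-correlations, needs no synchronization, and resolves $K\le N$ sources with $N$ sensors. Their second uses cross-correlations and resolves $K\le N^2$ sources. They present synchronization as the cost of this gain, and their simulations show the second method failing without it. This leaves open how many sources synchronization is actually worth.

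Related work does not settle the question. The generic bound $K\le (N-1)^2$ of [2] needs no single-source frequencies, but it assumes a coherent array. The blind calibration guarantees of [3], [4] have fewer sources than sensors, and their unknown gains are common to all snapshots. Covariance-based self-calibration [5], [6] uses known steering vectors or a known array geometry; in particular, [6] handles more sources than sensors with the help of reference sensors. Non-coherent subarray processing [7] discards correlations between subarrays, which for single-antenna sensors leaves only auto-correlations.

The information that we exploit is classical: closure phases survive unknown sensor phases [8]. The closest general uniqueness result is the transversality theorem of [9], which concerns the intersections of group orbits with a *known* set in generic linear position. In our problem the relevant subspace is spanned by rank-one matrices and is itself unknown.

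*Contributions:* We first determine the exact generic threshold when the phases may differ arbitrarily between frequencies. With $c\ge2$ clocks, single-source frequencies for all sources, and enough fully occupied frequencies, it is $N^2-c$ (Theorem 1). No array geometry or calibration is assumed. We then show that semidefinite programming reaches $N^2-N\log^8N$ sources for Gaussian channels and large $N$, under additional occupancy conditions (Theorem 2). Lifting phases to a semidefinite matrix is a known idea [10], [11]. Our contribution there is a recovery guarantee when the sources use all but $N\log^8N$ of the $N^2$ available dimensions.

*Notation:* $\mathbb H$ is the real space of $N\times N$ Hermitian matrices, with $\langle X,Y\rangle=\mathrm{Tr}(XY)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$; for vectors, $\|\cdot\|$ is the Euclidean norm. The entrywise product is $\circ$, and $J=\mathbf 1\mathbf 1^T$. We write $[X,Y]=XY-YX$ and $D\cdot X=DXD^{-1}$.

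## II. Identifiability Without Synchronization

### A. Signal Model

As in [1], $K$ uncorrelated stationary sources reach $N$ sensors through a flat channel $A=[a_1,\dots,a_K]\in\mathbb C^{N\times K}$. Column $s_f$ of the nonnegative $K\times F$ matrix $S$ lists the source powers in frequency bin $f$. Put
$$Z_k=a_ka_k^H,\qquad W(A,s)=\sum_{k=1}^K s_kZ_k,\qquad \mathcal L(A)=\mathrm{span}_{\mathbb R}\{Z_1,\dots,Z_K\}.$$
Let $B$ be the matrix with entries $|a_{n,k}|^2$.

The sensors are partitioned into $c$ known groups, each with its own clock. Let $\mathcal T$ be the group of diagonal unitary matrices that are constant on each group and have first entry one. It is a torus of dimension $r=c-1$. After the noise floor is removed, the cross-spectral matrices are
$$W_f=D_f\cdot W(A,s_f),\qquad D_f\in\mathcal T,\quad f=1,\dots,F.\tag{1}$$
All of $A$, $S$ and $D_1,\dots,D_F$ are unknown.

Timing offsets produce phases that are linear in frequency. Model (1) also allows any time-invariant all-pass distortion. It does not cover phases that drift while the correlations are being averaged. We take the $W_f$ to be exact and discard empty bins.

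A bin is *pure*, a *pair bin*, or *full* if its number of active sources is one, two, or $K$, respectively. We keep the assumption of [1]:

**(A1)** Every source has a pure bin.

We call $S$ *identifiable* if every solution $(A',S',\{D_f'\})$ of (1) with $K$ sources and $S'\ge0$ has $S'=S$ up to permutation and scaling of rows. Nothing else is required of the competing solution. This property does not depend on the true phases.

For a fixed zero pattern of $S$, *generic* means outside a Lebesgue null set of $A$ and the positive entries of $S$.

### B. The Threshold

**Theorem 1:** *Let $2\le c\le N$, and fix a zero pattern satisfying (A1).*

*(a) If $K\le N^2-c$ and more than $(K-1)(c-1)$ bins are full, then $S$ is generically identifiable. The other bins may have any supports.*

*(b) Suppose that $K>N^2-c$, every bin is pure or full, and at least one is full. Then, generically, a continuum of inequivalent spectra with the same zero pattern fits the data, however many bins there are.*

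*(c) If $K\ge N^2-c+2$, the conclusion of (b) holds for every pattern with a full bin, even when $A$ is known.*

The proof is in Appendix A. A pure bin reveals $a_k$ only up to an element of $\mathcal T$, so $(K-1)(c-1)$ channel phases remain unknown. At $K=N^2-c$, a full bin supplies just one more equation than it has unknowns. The proof shows that these spare equations exclude every competing channel, including distant and degenerate ones.

*Remark 1:* For $N=3$, $5$ and $12$ mutually unsynchronized sensors, the threshold is $6$, $20$ and $132$ sources. The auto-correlation guarantee of [1] is $3$, $5$ and $12$, and the synchronized limit is $9$, $25$ and $144$.

*Remark 2:* Parts (b) and (c) apply to any estimator. For circular Gaussian sources, with spectra and phase responses constant within each bin, the competing solutions give the same law for the received signals. These parts do use the freedom of the phases in (1), and we make no impossibility claim for pure timing offsets.

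## III. Separation via Semidefinite Programming

Theorem 1 does not supply an efficient algorithm. We now give one for the hardest case $c=N$, under stronger occupancy conditions. Fix $\kappa\in(0,1)$, and call a bin *crowded* if $\|s_f\|_1\ge\kappa K\|s_f\|_\infty$.

**(A2)** Every bin is pure, a pair bin, or crowded. The graph on the sources whose edges are the pair bins is connected.

For example, overlaps between adjacent channels form a path of pair bins.

### A. Recovering the Channel

Let $N\ge4$ and $\kappa K>2$, let $A$ be generic, and scale its columns so that $\mathrm{Tr}\,Z_k=1$. The pure bins and pair bins are then exactly the bins of rank one and two. The pure bins give the columns $b_k$ of $B$.

Any four columns of $B$ are independent. Hence the diagonal of a pair bin determines its sources $k,l$ and their powers.

Next consider Hermitian matrices whose range lies in that of the pair bin $W_f$. Such a matrix is determined by its diagonal, because $b_k$, $b_l$, $\mathrm{Re}(a_k\circ\bar a_l)$ and $\mathrm{Im}(a_k\circ\bar a_l)$ are independent. Prescribing the diagonals $b_k$ and $b_l$ therefore gives $D_f\cdot Z_k$ and $D_f\cdot Z_l$ by linear algebra. Their entrywise ratio is free of $D_f$.

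Start from $\hat Z_1=\sqrt{b_1}\sqrt{b_1}^{\,T}$ and multiply by these ratios along a spanning tree. This gives $\hat Z_k=D_0\cdot Z_k$ for all $k$, with one common $D_0\in\mathcal T$.

### B. Removing the Phases

Let $\hat P$ be the orthogonal projector onto $\mathrm{span}\{\hat Z_k\}^\perp$. For each crowded bin, consider
$$\min_{X}\ \|\hat P(X\circ W_f)\|_F\quad\text{s.t.}\quad X\succeq0,\quad \mathrm{diag}(X)=\mathbf 1.\tag{2}$$

> **Algorithm 1: Unsynchronized Power Spectra Separation**
>
> 1. Obtain $\hat Z_1,\dots,\hat Z_K$ and the powers in the pure and pair bins as in Section III-A.
> 2. For every other bin, compute a minimizer $\hat X_f$ of (2).
> 3. Solve the linear system $\hat X_f\circ W_f=\sum_k\hat S_{k,f}\hat Z_k$.

**Theorem 2:** *Fix $\kappa\in(0,1)$ and let $N\ge N_0(\kappa)$. Suppose that*
$$N\le K\le N^2-N\log^8N,\qquad F\le N^{10}.$$
*Let $S$ be a fixed matrix satisfying (A1) and (A2), and let $A$ have independent $\mathcal{CN}(0,1)$ entries. With probability $1-O(1/\log N)$, the following holds for all choices of the phases $D_f$: each program (2) has a unique minimizer, and Algorithm 1 returns $S$ up to permutation and scaling of rows.*

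The proof is in Appendix B. It also gives the error bound (12), so approximate solutions of (2) are close to the exact one.

*Remark 3:* By Theorem 1(c), no method can replace the deficit $N\log^8N$ by $N-2$ under these assumptions. The deficit is thus optimal up to the logarithmic factor. We have not optimized that factor, and Theorem 2 gives no guarantee at practical array sizes. Theorem 1 holds for every $N\ge 2$.

## IV. Conclusion

For generic flat channels and spectra with pure bins and enough full bins, replacing one clock by $c\ge2$ clocks with arbitrary phase responses costs exactly $c$ of the $N^2$ resolvable sources. Under (A2) and Gaussian channels, a convex method asymptotically loses only a logarithmic factor more than the worst case $c=N$. Finite-sample accuracy and efficient recovery for general occupancy patterns remain open.

## Appendix A: Proof of Theorem 1

We use the dimension theory of semialgebraic sets [15]. Such a set is null exactly when its dimension is not full. Semialgebraic maps do not increase dimension, and injective ones preserve it. A semialgebraic relation over a full-dimensional set has a smooth selection on some open subset.

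Call $A$ *regular* if it has both of the following properties:

- Its entries are nonzero, and any $\min(N,K)$ columns of $A$, or of $B$, are independent.
- For every set $\Omega$ of matrix positions, the restrictions of $Z_1,\dots,Z_K$ to $\Omega$ have complex rank $\min(|\Omega|,K)$.

A generic $A$ is regular, since the $N^2$ functions $a\mapsto a_i\bar a_j$ on $\mathbb C^N$ are linearly independent. Let $\mathfrak t$ be the Lie algebra of $\mathcal T$.

### A. A Known Channel

**Lemma 1:** *Let $K\le N^2-c$, and fix a nonempty support for $s\ge0$. For generic $(A,s)$, the relation*
$$D\cdot W(A,s)=W(A,s'),\qquad D\in\mathcal T,\quad s'\in\mathbb R^K,\tag{3}$$
*implies $s'=s$.*

*Proof:* We differentiate a hypothetical second solution, as in Connelly's argument for generic global rigidity [14]. By appending sources of zero power, assume $K=N^2-c$.

If the claim fails, (3) has a smooth solution $D(A,s)$, $s'(A,s)\ne s$ on an open set. Fix a point of this set with $A$ generic. Since $K+r<N^2$, some nonzero $Y\in\mathbb H$ is orthogonal to $\mathcal L(A)$ and to $[\Xi,W(A,s')]$ for all $\Xi\in\mathfrak t$.

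Differentiate (3) with respect to $a_k$ and pair with $Y$. The derivatives of $D$ and $s'$ drop out, leaving
$$s_kD^HYDa_k=s_k'Ya_k.$$
Multiply by $s_la_l^H$, and compare with the conjugate of the same identity with $k,l$ exchanged. This gives
$$(s_ls_k'-s_ks_l')\,a_l^HYa_k=0.\tag{4}$$

The diagonal of (3) reads $B(s-s')=0$, so at least $N+1$ of the pairs $(s_k,s_k')$ are nonzero. These pairs are not all proportional. Otherwise $s'$ would be a multiple of $s$, and taking traces would give $s'=s$. By (4), there are disjoint nonempty index sets $\mathcal I_1,\mathcal I_2$, of total size $N$, with $a_l^HYa_k=0$ for $k\in\mathcal I_1$ and $l\in\mathcal I_2$.

These $N$ columns form a basis of $\mathbb C^N$. The matrix $Y$ is orthogonal to their $Z_k$ and to the Hermitian real and imaginary parts of the cross terms $a_ka_l^H$. These are
$$N+2|\mathcal I_1||\mathcal I_2|\ge3N-2$$
independent matrices that depend only on those columns. It is also orthogonal to the other $K-N$ matrices $Z_k$. Generically, each of the latter enlarges the span until it is $\mathbb H$, and this holds for all of the finitely many choices of $\mathcal I_1,\mathcal I_2$. Since $K+2N-2\ge N^2$, we get $Y=0$, a contradiction. ∎

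### B. Two Different Channels

**Lemma 2:** *Let $N<K\le N^2-c$. Let $A,A'$ be regular, with spans $\mathcal L,\mathcal L'$, and suppose that $D\cdot\mathcal L\ne\mathcal L'$ for all $D\in\mathcal T$. Then*
$$\dim\{W\in\mathcal L:\ D\cdot W\in\mathcal L'\text{ for some }D\in\mathcal T\}\le K-1.$$

*Proof:* The hypotheses force $N\ge3$. Pass to the complex spans and to the complex torus $\mathcal T_{\mathbb C}\cong(\mathbb C^*)^r$. Define the algebraic sets
$$\Theta_d=\{D\in\mathcal T_{\mathbb C}:\ \dim(D\cdot\mathcal L_{\mathbb C}\cap\mathcal L'_{\mathbb C})\ge K-d\}.$$
We claim that $\dim\Theta_d<d$ for all $d\ge1$. This is clear for $d>r$, so suppose that $1\le d\le r$ and $\dim\Theta_d\ge d$.

Then $\Theta_d$ contains an algebraic curve. A nonconstant coordinate has a zero or pole on the smooth completion of that curve. Hence $\Theta_d$ contains an arc
$$D(\tau)=\mathrm{Diag}\big(\tau^{\nu_i}h_i(\tau)\big),\qquad 0<|\tau|<\tau_0,$$
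where the $h_i$ are holomorphic and nonzero at $0$, and the integers $\nu_i$ are not all equal. If $d=r$, then $\Theta_d=\mathcal T_{\mathbb C}$, and we choose different exponents for different groups.

Let $\Omega=\{(i,j):\nu_i>\nu_j\}$ and $p=|\Omega|$. Then $N-1\le p\le N^2/2$. Thus $p>d$ unless $d=r=N-1$. In that case $p=N(N-1)/2>d$ as well.

Let $\pi$ denote restriction to $\Omega$. Write $\mathcal L_{\mathbb C}=\mathcal L_1\oplus\mathcal L_2$, where $\mathcal L_1$ consists of the elements supported in $\Omega$. Regularity gives $\dim\mathcal L_1=\max(0,K+p-N^2)$. On $\mathcal L_2$, the norm of the entries in $\Omega$ is at most a constant times the norm of the remaining entries.

As $\tau\to0$, the action of $D(\tau)$ multiplies the entries in $\Omega$ by $O(|\tau|)$. It multiplies the others by factors bounded away from zero. Every limit of $D(\tau)\cdot\mathcal L_2$ in the Grassmannian therefore lies in $\ker\pi$. So a subsequential limit $\mathcal L_0$ of $D(\tau)\cdot\mathcal L_{\mathbb C}$ satisfies
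$$\dim\pi(\mathcal L_0)\le\max(0,K+p-N^2).$$

On the other hand, $\dim(\mathcal L_0\cap\mathcal L'_{\mathbb C})\ge K-d$ by semicontinuity, and $\dim\pi(\mathcal L'_{\mathbb C})=\min(K,p)$ by regularity. Hence
$$d\ge\min(K,p)-\max(0,K+p-N^2)=\min(K,\ p,\ N^2-K,\ N^2-p)>d.$$
This contradiction proves the claim.

Since $\mathcal T$ is totally real in $\mathcal T_{\mathbb C}$, the real dimension of $\Theta_d\cap\mathcal T$ is at most $d-1$. For each $D\in\mathcal T$, the space $\mathcal L\cap D^{-1}\cdot\mathcal L'$ has dimension $K-d$ for some $d\ge1$, and then $D\in\Theta_d$. The union of these spaces has dimension at most $(d-1)+(K-d)=K-1$. ∎

### C. Proof of Part (a)

Consider a competing solution. A pure bin of source $k$ has rank one. Some column of $A'$ is therefore a nonzero multiple of $E_ka_k$, with $E_k\in\mathcal T$. These $K$ columns are distinct, because no two columns of $B$ are proportional. After permuting, scaling, and absorbing $E_1$ into the $D_f'$, we have
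$$a_k'=E_ka_k,\qquad E_1=I.$$
Rank one also forces each pure bin to be pure for the same source in $S'$.

If $K\le N$, the diagonals give $BS'=BS$, and we are done. Let $K>N$. For now, retain only one pure bin per source and the $F_0$ full bins.

*Regular competitors.* Fix a regular $A$. The tuples $(E_2,\dots,E_K)$ form a set of dimension $(K-1)r$. Suppose that $A'$ is regular and $\mathcal L(A')$ is not of the form $D\cdot\mathcal L(A)$. Lemma 2 then confines each full column of $S$ to a set of dimension at most $K-1$. The full columns that admit such a competitor thus form a set of dimension at most
$$(K-1)r+F_0(K-1)<F_0K,$$
which is null.

If instead $\mathcal L(A')=D\cdot\mathcal L(A)$, then $(D^{-1}E_k)\cdot Z_k\in\mathcal L(A)$. Lemma 1 with support $\{k\}$ shows that this matrix is $Z_k$. Since $a_k$ has no zero entry, $E_k=D$ for all $k$. Thus $A'=A$, and Lemma 1 gives $S'=S$.

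*Irregular competitors.* Normalize channels with nonzero entries so that the first row is $\mathbf 1^T$ and the first column is positive at the first sensor of each group. This is achieved by column scaling and the action of $\mathcal T$, which preserve regularity. If $A$ is normalized, so is the $A'$ above.

Let $\mathcal P$ be the set of normalized parameters $(A,S,\{D_f\})$ for the retained bins, allowing zeros in the full columns. Let $\Psi$ map parameters to data. The points with irregular channel form a subset $\mathcal P_{\rm irr}$ of smaller dimension.

By the regular case, $\Psi$ is injective on a semialgebraic subset $\mathcal P_0$ of full measure. Here the $D_f$ are determined too, because generic $W_f$ have no zero entries. The points of $\mathcal P_0$ that map into $\Psi(\mathcal P_{\rm irr})$ therefore have dimension at most $\dim\mathcal P_{\rm irr}<\dim\mathcal P$. So a generic point has no irregular competitor.

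We conclude that $A'=A$ generically. Applying Lemma 1 to every original bin gives $S'=S$. ∎

### D. Proof of Parts (b) and (c)

Now $K+r\ge N^2$. Consider the map $(s,D)\mapsto D\cdot W(A,s)$ on $\mathbb R_{>0}^K\times\mathcal T$. Its differential has constant rank near a generic $(A,s)$, independently of $D$.

Suppose first that this rank is less than $K+r$, as it must be in (c). The constant rank theorem gives a curve of pairs $(s,D)$ with the same image. Along it $s$ varies, since $s$ and the image determine $D$. We can thus alter one full bin while keeping $A$ fixed.

Otherwise $K+r=N^2$, and the map is a local diffeomorphism. Replace $a_1$ by $e^{\tau\Xi}a_1$, where $0\ne\Xi\in\mathfrak t$. The pure bins are matched by changing their phases. By the implicit function theorem, each full bin is matched by smooth $s_f(\tau)>0$ and $D_f(\tau)$.

If the derivative of $s_f(\tau)$ vanished at $0$, then for some $\Xi'\in\mathfrak t$,
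$$S_{1,f}[\Xi,Z_1]+[\Xi',W(A,s_f)]=0.$$
At a position $(i,j)$ with $\Xi_{ii}\ne\Xi_{jj}$, this would make $W(A,s_f)_{ij}/(Z_1)_{ij}$ real. That is generically false, so $s_f(\tau)$ varies.

In both cases the pure columns of $S$ are unchanged. No permutation or scaling of rows can therefore relate two distinct spectra so obtained. ∎

## Appendix B: Proof of Theorem 2

Put $\ell=\log N$, $m=N^2-K$ and $\theta=\sqrt m/N$, so that $\theta\sqrt N\ge\ell^4$. The positive constants $C,\gamma$ depend only on $\kappa$ and may change from line to line. In this appendix the columns of $A$ are not normalized.

Let $P$ and $R$ be the orthogonal projectors onto $\mathcal L(A)^\perp$ and $(\mathcal L(A)+\mathbb RI)^\perp$, extended complex-linearly to all matrices. The difficulty is that $P$ and $W(A,s)$ depend on the same vectors. We first establish unitarily invariant properties of these objects. We then use the fact that their orientation relative to the sensor basis is still uniformly random.

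### A. Invariant Properties

**Lemma 3:** *With probability at least $1-C/\ell$,*
$$\|P(I)\|_F^2\ge\frac m{K\ell},\qquad \|P(xy^H)\|_F^2\le\Big(1+\frac C\ell\Big)\theta^2\quad\text{for all unit }x,y.\tag{5}$$

*Proof:* Reveal the columns one at a time. Let $P_k,R_k$ be the projectors defined by the first $k$ columns. Almost surely their ranks are $m_k=N^2-k$ and $m_k-1$. For fixed $V\in\mathbb H$, Gaussian moment formulas give
$$\mathrm E\langle V,Z_1\rangle^2=\|V\|_F^2+(\mathrm{Tr}\,V)^2,\qquad \mathrm E\langle V,Z_1\rangle^4\le C\big(\mathrm E\langle V,Z_1\rangle^2\big)^2.$$

Let $\phi_k=\|P_k(Z_{k+1})\|_F$ and $\psi_k=\|R_k(Z_{k+1})\|_F$. Given the past, $\mathrm E\phi_k^2\in[m_k,m_k+N]$ and $\mathrm E\psi_k^2=m_k-1$. As functions of $a_{k+1}$, both have gradient norm at most $2\|a_{k+1}\|$.

The Gaussian inequality $\|g-\mathrm Eg\|_{L^p}\le C\sqrt p\,\|\nabla g\|_{L^p}$, valid for $p\ge2$ [18], puts each within $C\sqrt{N\ell}$ of its root mean square with probability at least $1-N^{-5}$. Set $\epsilon=\ell^{-2}$. With probability at least $1-N^{-2}$, we obtain
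$$\phi_k^2\le(1+\epsilon)m_k,\qquad \psi_k^2\ge\frac{m_k-1}{1+\epsilon}\qquad(0\le k<K).\tag{6}$$

For fixed nonzero $V\in\mathbb H$, put $\beta_k=\|P_k(V)\|_F^2$, which is almost surely positive. Define
$$\xi_k=\frac{\langle P_k(V),Z_{k+1}\rangle}{\sqrt{\beta_k}},\qquad \zeta_k=\frac{\xi_k^2}{\mathrm E[\xi_k^2\mid\text{past}]}.$$
Then $0\le\zeta_k\le\xi_k^2$. Given the past, $\zeta_k$ has mean one and second moment at most $C$. One Gram-Schmidt step gives
$$\beta_{k+1}=\beta_k(1-\xi_k^2/\phi_k^2).\tag{7}$$

First take $V=I$. Then $\mathrm E[\xi_k^2\mid\text{past}]=1+\beta_k$ and $\phi_k^2=\psi_k^2+\xi_k^2$. So (7) becomes
$$1+\beta_{k+1}^{-1}=(1+\beta_k^{-1})(1+\zeta_k/\psi_k^2).$$
On (6), it follows that
$$\beta_K^{-1}\le\Big(1+\frac1N\Big)\prod_{k<K}\Big(1+\frac{(1+\epsilon)\zeta_k}{m_k-1}\Big)-1.$$
The right side is nonnegative. Since $\prod_{k<K}m_k/(m_k-1)=1+K/m$, its mean is at most
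$$(1+1/N)(1+K/m)^{1+\epsilon}-1\le CK/m,$$
where we used $K\ge N$. Markov's inequality proves the first bound in (5).

Next let $\|V\|_F=1$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathrm E[e^{-\lambda(\zeta_k-1)}\mid\text{past}]\le e^{C\lambda^2}\qquad(\lambda\ge0).$$
Also $\sum_k m_k^{-2}\le1/m$ and $\sum_k m_k^{-1}\ge\log\theta^{-2}-1/m$. Chernoff's bound therefore yields
$$\sum_{k<K}\zeta_k/m_k\ge\log\theta^{-2}-2/\ell,$$
except with probability $e^{-\gamma m/\ell^2}$. Together with (6) and (7), this gives $\beta_K\le(1+C/\ell)\theta^2$.

The event (6) does not depend on $V$. Take a union bound over a $1/N$-net of the unit Hermitian matrices of rank at most two, of size $e^{CN\ell}$. Since $1/N\le\theta/\ell$, the estimate extends to all such matrices. Finally, write $xy^H=V_1+\mathrm iV_2$ with $V_1,V_2$ Hermitian of rank at most two. Their squared norms add, both before and after applying $P$. ∎

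Now fix a crowded $s$ with $\|s\|_\infty=1$, and set
$$W=W(A,s),\qquad U=\frac{W-(\mathrm{Tr}\,W/N)I}{\sqrt{NK}}.$$

**Lemma 4:** *With probability at least $1-Ce^{-\gamma N}$,*
$$\|U\|\le C,\qquad \|U\|_F^2\ge\gamma N,\qquad \mathrm{Tr}\,W\ge\kappa NK/2.\tag{8}$$

*Proof:* For unit $x$, the quantity $x^HWx$ is a sum of independent standard exponentials with weights $s_k$. Bernstein's inequality and a $1/4$-net give $\|W-\|s\|_1I\|\le C\sqrt{NK}$, and hence the first bound.

A sum of independent standard exponentials with weights $w_i\ge0$ falls below half its mean with probability at most $\exp(-\gamma\sum w_i/\max w_i)$. This gives the trace bound.

Split the rows of $A$ into halves $A_1,A_2$. Apply the same inequality to $\|A_1\mathrm{Diag}(s)\|_F^2$ and then, given $A_1$, to $\|A_1\mathrm{Diag}(s)A_2^H\|_F^2$. In both sums every weight is repeated at least $\lfloor N/2\rfloor$ times. This off-diagonal block of $W$ thus has squared norm at least $\gamma N^2\|s\|^2\ge\gamma\kappa^2N^2K$, which proves the second bound. ∎

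Since $P(W)=0$, the matrix $P(U)$ is a multiple of $P(I)$. Under (5) and (8),
$$R(U)=0,\qquad \|P(U)\|_F\ge\gamma\sqrt{m/(N\ell)}\ge\gamma\ell^{7/2}.\tag{9}$$
Put $Y=P(U)/\|P(U)\|_F$. The second bound in (5) also holds for $R$. In particular, $\|R(V)\|_F\le2\theta\|V\|_*$ for every $V$.

### B. A Random Sensor Basis

**Lemma 5:** *Fix $A$ satisfying (5) and (8). Let $Q=[q_1,\dots,q_N]$ be a Haar unitary matrix, and put*
$$D_x=Q\,\mathrm{Diag}(x)Q^H,\qquad M=(Q^HYQ)\circ\overline{Q^HUQ}.$$
*With probability at least $1-N^{-12}$:*

*(i) $\|R(D_xUD_y^H)\|_F\le C\theta\ell^{3/2}N^{-1/2}$ for all unit $x,y$;*

*(ii) $\|R(D_vU+UD_v^H)\|_F\ge\gamma\theta\|v\|$ for all $v\in\mathbb C^N$ with $\mathbf 1^Tv=0$;*

*(iii) $\|M-\mathrm EM\|\le C\ell^{3/2}/N$.*

*Proof:* Let $\{E_\alpha\}$ be an orthonormal basis of the skew-Hermitian matrices. Let $\partial_\alpha$ differentiate along $Q\mapsto e^{\tau E_\alpha}Q$, so that $\partial_\alpha D_x=[E_\alpha,D_x]$. Haar measure satisfies [16, Ch. 5]
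$$\mathrm{Var}\,g\le\frac CN\,\mathrm E\sum_\alpha|\partial_\alpha g|^2,\qquad \Pr(g>\mathrm Eg+t)\le e^{-\gamma Nt^2/\Lambda^2},$$
where the second inequality is for real $\Lambda$-Lipschitz $g$.

Fix an odd integer $p\in[\ell,\ell+2]$. For a smooth Hermitian matrix function $G(Q)$ of order at most $2N$, put $\Gamma=\sum_\alpha(\partial_\alpha G)^2$. We use the following form of an inequality of Huang and Tropp [17]:
$$\big(\mathrm E\|G-\mathrm EG\|^{2p}\big)^{1/(2p)}\le C\ell N^{-1/2}\big(\mathrm E\|\Gamma\|^p\big)^{1/(2p)}.\tag{10}$$
To verify it, let $\Delta=G(Q)-G(Q')$ with $Q'$ an independent copy, so that $\mathrm E\Delta^p=0$. In an eigenbasis of $\Delta$, one sees that
$$\|\partial(\Delta^p)\|_F^2\le2p^2\,\mathrm{Tr}\big(\Delta^{2p-2}(\partial\Delta)^2\big).$$
Apply the variance inequality to the entries of $\Delta^p$ on the product space. Hölder's inequality gives
$$(\mathrm E\,\mathrm{Tr}\,\Delta^{2p})^{1/p}\le Cp^2N^{-1}(\mathrm E\,\mathrm{Tr}\,\Gamma^p)^{1/p},$$
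and Jensen's inequality gives (10).

With this $p$, a maximum over $N$ variables costs only a constant factor in $L^p$. An $L^{2p}$ bound holds with probability $1-N^{-13}$ after increasing its constant. Finally, if $u$ is uniform on the unit sphere of a subspace of dimension at least $N-1$, then for fixed $V$,
$$\big(\mathrm E\|Vu\|^{2p}\big)^{1/p}\le C\ell\|V\|_F^2/N.\tag{11}$$
This follows from the singular value decomposition and the moments of one coordinate of $u$.

*Part (i).* Fix unit $x,y$ and put $V=D_xUD_y^H$. By unitary invariance and Schur's lemma, $\mathrm EV$ is a multiple of the traceless matrix $U$. Hence $\mathrm ER(V)=0$. Also,
$$\mathrm E\|V\|_F^2\le\|U\|_F^2/(N^2-1)\le C/N,$$
$$\partial_\alpha V=E_\alpha V-D_xE_\alpha UD_y^H+D_xUE_\alpha D_y^H-VE_\alpha .$$
The $E_\alpha$ form a complex orthonormal basis of all matrices. Thus (5) implies
$$\sum_\alpha\|R(V_1E_\alpha V_2)\|_F^2=\sum_{i,j}\|R(V_1e_ie_j^TV_2)\|_F^2\le2\theta^2\|V_1\|_F^2\|V_2\|_F^2 .$$
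Applying this to the four terms, the variance inequality gives $\mathrm E\|R(V)\|_F^2\le C\theta^2/N$.

Each of the four terms has nuclear norm at most $C\|x\|\|y\|_\infty$, and the same holds along any unit direction. So $\|R(V)\|_F$ is $C\theta\|y\|_\infty$-Lipschitz. By taking adjoints, $y$ may be replaced by $x$ in this bound.

Call a unit vector *flat* if it is a normalized indicator vector. There are at most $2kN^{2k}$ flat pairs whose larger support has size $k$. For each, the Lipschitz constant is at most $C\theta/\sqrt k$. Concentration and a union bound show that, for $\lambda\ge C$, the maximum of $\|R(V)\|_F$ over flat pairs exceeds $\lambda\theta\sqrt{\ell/N}$ with probability at most $N^{-\gamma\lambda^2}$.

A unit vector with entries $x_1\ge\dots\ge x_N\ge0$ is a nonnegative combination of flat vectors with total coefficient
$$\sum_kx_k\big(\sqrt k-\sqrt{k-1}\big)\le\sqrt{1+\ell}.$$
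Splitting into real, imaginary, positive and negative parts handles arbitrary vectors. Hence $h=\sup_{\|x\|=\|y\|=1}\|R(V)\|_F$ has $L^{2p}$ norm at most $C\theta\ell^{3/2}N^{-1/2}$. This proves (i).

*Part (ii).* Put $\Phi(v)=R(D_vU+UD_v^H)$, and write $v=x+\mathrm iy$ with real $x,y\perp\mathbf 1$. For Hermitian $V$ in the range of $R$,
$$\langle V,\Phi(v)\rangle=\langle D_x,UV+VU\rangle+\langle D_y,\mathrm i[U,V]\rangle.$$
The matrices $UV+VU$ and $\mathrm i[U,V]$ are traceless and mutually orthogonal. For traceless $V_1,V_2\in\mathbb H$, unitary invariance gives
$$\mathrm E\langle D_x,V_1\rangle\langle D_y,V_2\rangle=\frac{x^Ty\,\langle V_1,V_2\rangle}{N^2-1}.$$

Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $U$, and put $w_{ij}=\|R(u_iu_j^H)\|_F^2$. Summing over an orthonormal basis of the range of $R$ gives
$$\mathrm E\|\Phi(v)\|_F^2=\frac{\|x\|^2\sigma_++\|y\|^2\sigma_-}{N^2-1},\qquad \sigma_\pm=\sum_{i,j}(\lambda_i\pm\lambda_j)^2w_{ij}.$$
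We have $\sum w_{ij}=m-1$ and $w_{ij}\le w:=(1+C/\ell)\theta^2$. Therefore
$$\sigma_\pm\ge2wN\|U\|_F^2-4\|U\|^2(N^2w-m+1)\ge\gamma m,$$
and $\mathrm E\|\Phi(v)\|_F^2\ge\gamma\theta^2\|v\|^2$.

It remains to bound the fluctuation. Let $v_1,\dots,v_{2N}$ be the real basis $\{e_i,\mathrm ie_i\}$ of $\mathbb C^N$. Put $Y_b=\Phi(v_b)$, and let $G$ be the Gram matrix of the $Y_b$. Each $Y_b$ depends on only one column of $Q$ and has $\|Y_b\|_F\le C\theta$. Since $D_{\mathbf 1}=I$, we also have $\|G\|\le4Nh^2$.

For fixed Hermitian $V$, the gradient of $\langle V,D_vU+UD_v^H\rangle$ has norm at most $2\|[D_v,UV]\|_F$. So, for unit $v\in\mathbb C^N\cong\mathbb R^{2N}$,
$$\begin{aligned}
v^T\Gamma v&\le8\sum_b\|[D_{v_b},U\Phi(v)]\|_F^2+8\sum_b\|[D_v,UY_b]\|_F^2\\
&\le C\|G\|+C\max_i\sum_b\big(\|UY_bq_i\|^2+\|Y_bUq_i\|^2\big).
\end{aligned}$$
For each $i$, the two terms in which $Y_b$ depends on $q_i$ contribute at most $C\theta^2$. For every other term, condition on the column that determines $Y_b$ and apply (11). That term then has $L^p$ norm at most $C\theta^2\ell/N$.

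Consequently $\|\Gamma\|$ has $L^p$ norm at most $C\theta^2\ell^3$. By (10), with probability at least $1-N^{-13}$,
$$\|G-\mathrm EG\|\le C\theta\ell^{5/2}N^{-1/2}\le C\theta^2\ell^{-3/2}.$$
For large $N$ this is less than half the lower bound on the mean, which proves (ii).

*Part (iii).* For unit $x$, we have $(Mx)_i=\mathrm{Tr}(D_{e_i}YD_xU)$. Its gradient has norm at most
$$\|[D_{e_i},YD_xU]\|_F+\|[D_x,Uq_iq_i^HY]\|_F.$$
Put $\mu=\max_i\|Yq_i\|^2$, so that $\|YD_x\|_F^2\le\mu$. Squaring and summing over $i$ shows that the matrix $\Gamma$ associated with $M$ satisfies
$$x^H\Gamma x\le C\big(\|YD_x\|_F^2+\mu\|D_xU\|_F^2\big)\le C\mu.$$
By (11), $\mu$ has $L^p$ norm at most $C\ell/N$. Now (10) proves (iii). ∎

### C. Exact Recovery

The matrices $A$ and $Q^HA$ have the same law, and (5) and (8) are unitarily invariant. Outside an additional event of probability $N^{-12}$, we may therefore use Lemma 5 in the sensor basis. There $D_xUD_y^H=(xy^H)\circ U$ and $M=Y\circ\bar U$. By invariance and (9), the mean in (iii) has the form $\alpha J+\alpha'I$, with
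$$\alpha=\frac{\langle Y,U\rangle}{N^2-1}\ge\frac{\gamma\ell^{7/2}}{N^2}.$$

We finish with a tangent-space decomposition of the kind used for PhaseLift [12], [13]. Let $X\succeq0$ have unit diagonal. Put
$$\Pi=I-J/N,\qquad X_\perp=\Pi X\Pi\succeq0,\qquad t=\mathrm{Tr}\,X_\perp,\qquad v=\Pi X\mathbf 1/N.$$
Then
$$X-J=-(t/N)J+v\mathbf 1^T+\mathbf 1v^H+X_\perp.$$
Since $X-J$ has zero diagonal and $P(W)=0$,
$$\eta:=\|P((X-J)\circ U)\|_F=\|P(X\circ W)\|_F/\sqrt{NK}.$$

Multiply the decomposition entrywise by $U$ and apply $R$. Use $R(U)=0$, part (ii) for the terms in $v$, and part (i) for each eigenvector of $X_\perp$. This gives
$$\gamma\theta\|v\|\le\eta+C\theta\ell^{3/2}t/\sqrt N.$$
Hence $\delta:=\|X-J\|_*$ satisfies
$$\delta\le2t+2\sqrt N\|v\|\le C\ell^{3/2}t+CN\eta/\ell^4.$$

Next, $|\langle M,X-J\rangle|=|\langle Y,(X-J)\circ U\rangle|\le\eta$, while $\langle\alpha J+\alpha'I,X-J\rangle=-\alpha Nt$. Part (iii) gives
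$$\gamma\ell^{7/2}t\le N\eta+C\ell^{3/2}\delta.$$
Combining the last two displays yields $\delta\le C\ell^{-1/2}\delta+CN\eta/\ell^2$. For large $N$, it follows that $\delta\le N\eta$. As $K\ge N$, restoring the scale of $s$ gives
$$\|X-J\|_*\le\frac{\|P(X\circ W)\|_F}{\|s\|_\infty}\quad\text{for every feasible }X.\tag{12}$$

Thus $J$ is the unique minimizer when no phases are present. In general, let $d$ be the diagonal of $D_0^{-1}D_f$. The substitution $X\mapsto X\circ dd^H$ preserves the feasible set and reduces (2) to that case. Hence $\hat X_f\circ W_f=D_0\cdot W(A,s_f)$. The $\hat Z_k$ are independent, so Step 3 of Algorithm 1 returns the correct powers.

The event (5) is common to all bins, and Section III-A succeeds almost surely. The total failure probability is at most
$$C/\ell+F\big(Ce^{-\gamma N}+N^{-12}\big)=O(1/\log N).\qquad∎$$
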